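\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rv}[1]{\mathbf{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Universality of Randomized Linear Classifiers\\ from Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majority vote of random hyperplanes can draw a highly non-linear decision boundary. Cotta, Yehuda, Schuster and Maddison showed that such Randomized Linear Classifiers (RLCs) solve every binary task with a smooth separator, using essentially no more parameters than a shallow deterministic network. Their proof rests on universal approximation theorems for neural networks. We give a short proof that uses no approximation theory. We cover the data with finitely many examples and weight them geometrically, so that a nearby example outvotes all examples of the wrong class. The resulting RLC is an explicit ReLU network, and it works with any absolutely continuous noise. We recover the whole theorem with one necessary correction: the exponent in its error bound is linear in the number of votes, and the printed quadratic exponent is false.
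\end{abstract}

\section{Introduction}

A basic question about any class of models is which tasks it can represent. For Randomized Linear Classifiers (RLCs) the answer is surprising. An RLC passes noise through a neural network, reads the output as a hyperplane, and labels its input by a majority over independent hyperplanes. The network never sees the input. Even so, Cotta et al.~\cite[Theorem~1]{cotta} showed that RLCs are universal, and their results on invariant learning build on that theorem.

The hard part of their proof is imported. It obtains a shallow network of threshold units from the density theorems of Cybenko~\cite{cybenko} and Leshno et al.~\cite{leshno}, and then samples a unit of that network. Behind those citations lie the Hahn--Banach and Riesz theorems, Fourier analysis and polynomial approximation.

Our starting point is that a classifier only needs the right \emph{sign}, so there is no function to approximate. The nearest neighbor rule on a fine enough sample already has the right sign. Comparing distances to two examples means comparing two affine functions, and a geometric staircase performs all these comparisons in one sum. This leads to the following contributions.
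\begin{itemize}
\item[i)] We prove the universality and resource theorem for RLCs from scratch (Theorem~\ref{thm:main}). A finite cover and a geometric series replace both density theorems. \emph{The entire proof is Appendix~\ref{app:main}.}
\item[ii)] We write down the ReLU network that generates the hyperplanes, for every admissible noise source. In~\cite{cotta} it is described only as a rule for selecting a unit from uniform noise.
\item[iii)] We show that the error bound $\exp(-2\varepsilon^2m^2)$ printed in~\cite{cotta} cannot hold (Proposition~\ref{prop:square}). We prove $\exp(-2\varepsilon^2m)$, which is what the inequality of Hoeffding invoked there gives.
\end{itemize}

\subsection{Related Work}

We discuss earlier work on RLCs, the origin of the nearest neighbor idea, and other ways of separating sets with networks.

\paragraph{Randomized linear classifiers.}
Sieradzki et al.~\cite{cfnn} proved universality of random linear classifiers for one-dimensional inputs. The only earlier proof we know in general dimension is that of~\cite{cotta}. We keep its idea of sampling a hidden unit in proportion to its output weight, and its use of Haar averaging for invariant tasks.

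\paragraph{Nearest neighbors and exponential weights.}
It is well known that a narrow Gaussian kernel classifier imitates the nearest neighbor rule; see, e.g.,~\cite{graepel}. The closest precedent for our first step is due to Hajnal, Liu and Tur\'an~\cite[Lemma~9]{hajnal}. On the Boolean cube, they write squared distances as affine functions and exponentiate them so that one term dominates. Hansen and Podolskii~\cite{hansen} and DiCicco et al.~\cite{dicicco} connect such sums, and nearest neighbor rules, to depth-two threshold circuits. We carry this device from the cube to compact subsets of $\R^d$, where it supplies all that the RLC theorem needs.

\paragraph{Separating sets with networks.}
That one hidden layer separates disjoint compact sets is not new. It follows from~\cite{cybenko,leshno}, and Ghosal et al.~\cite{ghosal} obtain it with random ReLU features. The elementary separation arguments of Monico~\cite{monico} and Sung~\cite{sung} use three and two hidden layers, respectively. They do not serve here, because the sampled unit must itself be a linear classifier.

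\section{Randomized Linear Classifiers}

We follow the setting of~\cite{cotta} and write random variables in bold. A task consists of a data support $\cX\subseteq\R^d$ and labels $y\colon\cX\to\{-1,1\}$. We put $\sgn(0)=0$ and $\rho(t)=\max\{t,0\}$.

An RLC consists of a random vector $\rv u$, the \emph{source}, and a ReLU network $f_\theta$ with parameters $\theta\in\R^p$, the \emph{generator}. It draws $(\rv a,\rv b)=f_\theta(\rv u)\in\R^d\times\R$ and casts the vote $\sgn(\ip{\rv a,x}-\rv b)$. A zero is settled by a fair coin, which does not change the \emph{mean vote}
\[
h(x):=\E\,\sgn(\ip{\rv a,x}-\rv b).
\]
Let $\rv y^{(m)}_\theta(x)$ be the majority of $m$ independent votes, with ties broken arbitrarily. When $h(x)\neq0$, it converges almost surely to the \emph{limiting classifier} $\cF_\theta(x):=\sgn h(x)$. The total variation distance between a vote and a fair sign is $|h(x)|/2$, so the \emph{minimum bias} is
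\[
\varepsilon:=\inf_{x\in\cX}|h(x)|/2 .
\]

As in the proof in~\cite{cotta}, the deterministic model used for comparison is a \emph{threshold network} with one hidden layer,
\begin{equation}\label{eq:net}
N(x)=o_0+\sum_{j=1}^M o_j\sgn(\ip{w_j,x}-b_j),\qquad M\geq1 .
\end{equation}
It has $p^\dagger=M(d+2)+1$ parameters, and it has \emph{zero error} if $\sgn N=y$ on $\cX$.

\begin{assumption}[Smooth separator]\label{ass:task}
The set $\cX$ is compact, and $y=\sgn s$ on $\cX$ for some continuous $s\colon\R^d\to\R$, such as a neural network with continuous activations. In particular, $s$ has no zero on $\cX$.
\end{assumption}

Compactness is assumed in~\cite{cotta} as well, in a footnote to the proof of the theorem.

\begin{assumption}[Absolutely continuous source]\label{ass:source}
Some coordinate of $\rv u$ has an absolutely continuous law.
\end{assumption}

\begin{theorem}[Universality and resources of RLCs, after~\cite{cotta}]\label{thm:main}
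Fix any task satisfying Assumption~\ref{ass:task} and any source satisfying Assumption~\ref{ass:source}. There is a ReLU generator $f_\theta$ with minimum bias $\varepsilon>0$ such that, for all $x\in\cX$ and $m\geq1$,
\[
\cF_\theta(x)=y(x)
\qquad\text{and}\qquad
P\big(\rv y^{(m)}_\theta(x)=y(x)\big)>1-\exp(-2\varepsilon^2m).
\]
Moreover, given any zero-error network~\eqref{eq:net} with $p^\dagger$ parameters, the generator can be chosen with $p\leq p^\dagger$ parameters.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its core is the formula
\[
N(x)=\sum_{i=1}^n y(z_i)\,\psi\!\left(\frac{\|x\|^2-\|x-z_i\|^2}{r^2}\right),
\]
where the balls of radius $r$ around $z_1,\dots,z_n$ cover $\cX$, and $\psi$ is a staircase with $\psi(t+1)=n\psi(t)$. The arguments of $\psi$ are affine in $x$, so $N$ is a threshold network. A nearby example weighs at least $n$ times as much as any example of the other class, so $N$ has zero error.

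\paragraph{Can the exponent be quadratic in $m$?}
The statement in~\cite{cotta} has $m^2$ where Theorem~\ref{thm:main} has $m$. That version already fails for the XOR task.

\begin{proposition}[The quadratic exponent fails]\label{prop:square}
Let $\cX=\{-1,1\}^2$ and $y(x)=x_1x_2=\sgn(|x_1+x_2|-1)$. Every RLC has an input $x\in\cX$ with $P(\rv y^{(m)}_\theta(x)\neq y(x))\geq8^{-m}$ for all $m$. Hence every RLC with $\cF_\theta=y$ violates the error bound $\exp(-2\varepsilon^2m^2)$ for large $m$.
\end{proposition}

The proof is in Appendix~\ref{app:square}.

\paragraph{Does the result depend on these conventions?}
Theorem~\ref{thm:main} shares three conventions with the original proof. The comparison network has threshold units, the fixed wiring that selects a unit is not counted among the parameters, and $\cX$ is compact. The printed statement of~\cite{cotta} does not spell these out, and it lets the source be chosen along with the generator. Appendix~\ref{app:variants} shows that with this freedom one can allow any continuous activation, count every connection at an additive cost of $O(d)$, or drop compactness. Theorem~\ref{thm:main} does not use that appendix.

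\section{$G$-invariant Randomized Linear Classifiers}

We now record the consequence for invariant tasks. Let a compact group $G$ act linearly and continuously on inputs. Let it act on weights by inverse transposes, so that $\ip{g\cdot a,g\cdot x}=\ip{a,x}$. The two actions agree for permutations and other orthogonal maps. A task is $G$-invariant if $g\cdot\cX=\cX$ and $y(g\cdot x)=y(x)$ for all $g$ and $x$.

\begin{corollary}[Invariant RLCs, after {\cite[Theorem~2]{cotta}}]\label{cor:inv}
Consider the RLCs with an absolutely continuous source for which $(g\cdot\rv a,\rv b)$ has the law of $(\rv a,\rv b)$ for every $g\in G$. Each has a $G$-invariant limiting classifier. For every $G$-invariant task satisfying Assumption~\ref{ass:task}, one of them has $\cF_\theta=y$ on $\cX$ and $\varepsilon>0$.
\end{corollary}

The proof is in Appendix~\ref{app:inv}. We state the invariance jointly with $\rv b$, since this is what the averaging argument uses and produces.

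\section{Conclusions}

The universality of RLCs is a consequence of the nearest neighbor rule and needs no density theorem. The same proof gives an explicit generator and the bounds on parameters and samples. The geometric weights can make $\varepsilon$ very small, and we make no claim that they are efficient. It would be interesting to determine the largest bias attainable in terms of the distance between the classes.

\begin{thebibliography}{99}\small
\bibitem{cotta} L.~Cotta, G.~Yehuda, A.~Schuster and C.~J.~Maddison. Probabilistic invariant learning with randomized linear classifiers. \emph{NeurIPS}, 2023. arXiv:2308.04412.
\bibitem{cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals, and Systems}, 2:303--314, 1989.
\bibitem{dicicco} M.~DiCicco, V.~Podolskii and D.~Reichman. Nearest neighbor complexity and Boolean circuits. \emph{ITCS}, 2025. arXiv:2402.06740.
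\bibitem{ghosal} P.~Ghosal, S.~Mahankali and Y.~Sun. Randomly initialized one-layer neural networks make data linearly separable. Preprint, 2022.
\bibitem{graepel} T.~Graepel and R.~Herbrich. A PAC-Bayesian analysis of distance-based classifiers: why nearest-neighbour works! arXiv:2109.13889, 2021.
\bibitem{hajnal} P.~Hajnal, Z.~Liu and G.~Tur\'an. Nearest neighbor representations of Boolean functions. arXiv:2004.01741, 2020.
\bibitem{hansen} K.~A.~Hansen and V.~V.~Podolskii. Polynomial threshold functions and Boolean threshold circuits. \emph{Information and Computation}, 240:56--73, 2015.
\bibitem{indyk} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{Journal of the ACM}, 53(3):307--323, 2006.
\bibitem{leshno} M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
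\bibitem{monico} C.~Monico. An elementary proof of a universal approximation theorem. arXiv:2406.10002, 2024.
\bibitem{cfnn} Y.~Sieradzki, N.~Hodos, G.~Yehuda and A.~Schuster. Coin-flipping neural networks. \emph{ICML}, 2022. arXiv:2206.09182.
\bibitem{sung} C.~Sung. Geometric separation and constructive universal approximation with two hidden layers. arXiv:2602.12482, 2026.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: a zero-error threshold network.}
The two classes $\cX\cap\{s\geq0\}$ and $\cX\cap\{s\leq0\}$ are compact and disjoint. So for some $r>0$, points with different labels are at least $2r$ apart. Choose $z_1,\dots,z_n\in\cX$, with $n\geq2$ and repeats allowed, such that every point of $\cX$ is within $r$ of one of them. Define
\[
\ell_i(x):=\frac{\|x\|^2-\|x-z_i\|^2}{r^2}=\frac{2\ip{z_i,x}-\|z_i\|^2}{r^2},
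\qquad
\psi(t):=\sum_{k\in\mathbb Z}n^k\big(1+\sgn(t-k)\big),
\]
and $N(x):=\sum_i y(z_i)\,\psi(\ell_i(x))$. The series converges, since its terms vanish for $k>t$ and decay geometrically as $k\to-\infty$. The function $\psi$ is positive and nondecreasing, and shifting $k$ gives $\psi(t+1)=n\psi(t)$. Each $\ell_i$ is affine and bounded on $\cX$, so all but finitely many terms of $\psi(\ell_i(x))$ are constant on $\cX$. Thus $N$ has the form~\eqref{eq:net} on $\cX$.

Given $x\in\cX$, pick $z_i$ within $r$ of $x$, so that $y(z_i)=y(x)$. Any $z_j$ with the other label has $\ell_i(x)-\ell_j(x)\geq(4r^2-r^2)/r^2\geq1$, and hence $\psi(\ell_j(x))\leq\psi(\ell_i(x))/n$. There are at most $n-1$ such $j$, so
\[
y(x)N(x)\geq\Big(1-\frac{n-1}{n}\Big)\psi(\ell_i(x))>0 .
\]

\paragraph{Step 2: the generator.}
Let $N$ be any zero-error network~\eqref{eq:net}. It takes finitely many values, so $\min_\cX|N|>0$. After a small perturbation we may therefore assume that every $o_j$ is nonzero. Put $(w_0,b_0):=(0,-1)$, so that the constant term is one more unit, and let $L:=\sum_{j=0}^M|o_j|$.

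We use only the absolutely continuous coordinate of the source, still written $\rv u$. Its distribution function is continuous, so there are $-\infty=t_0<t_1<\dots<t_{M+1}=\infty$ with $P(t_j<\rv u<t_{j+1})=|o_j|/L$. Define
\[
f_\theta(u):=\sum_{j=0}^M\min\{\rho(u-t_j),\,\rho(t_{j+1}-u)\}\;v_j,
\qquad v_j:=\sgn(o_j)\,(w_j,b_j),
\]
omitting the infinite entries from the two outer minima. This is a ReLU network, because $\min\{\alpha,\beta\}=\rho(\alpha)-\rho(\alpha-\beta)$ for $\alpha,\beta\geq0$. Its parameters are $t_1,\dots,t_M$, the vectors $v_1,\dots,v_M$ and the last entry of $v_0$. That makes $M+M(d+1)+1=p^\dagger$ in all. The remaining weights are $0$ or $\pm1$ and are fixed by the architecture.

For $t_j<u<t_{j+1}$ only the $j$th minimum is nonzero. Then $f_\theta(u)$ is a positive multiple of $v_j$ and casts the same vote as $v_j$. Hence
\[
h(x)=\sum_{j=0}^M\frac{|o_j|}{L}\,\sgn(o_j)\,\sgn(\ip{w_j,x}-b_j)=\frac{N(x)}{L}.
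\]
So $\cF_\theta=y$ on $\cX$, and $\varepsilon=\min_\cX|N|/(2L)>0$.

\paragraph{Step 3: the majority.}
This is the standard binomial estimate. A vote at $x$ is correct with probability $q=\frac12+\eta$, where $\eta=|h(x)|/2$ is positive and at least $\varepsilon$. The majority can fail only if at most $m/2$ votes are correct, which has probability
\[
\sum_{k\leq m/2}\binom mk q^k(1-q)^{m-k}
\leq2^m\big(q(1-q)\big)^{m/2}
=(1-4\eta^2)^{m/2}
<e^{-2\eta^2m}\leq e^{-2\varepsilon^2m}.
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:square}}\label{app:square}

Every $(a,b)$ satisfies $\sum_{x\in\cX}y(x)(\ip{a,x}-b)=0$. So one of the four terms is nonpositive, and the vote at that point is wrong with probability at least $1/2$. Averaging over $(\rv a,\rv b)$, some fixed $x$ receives a wrong vote with probability at least $1/8$. All $m$ votes at $x$ are then wrong with probability at least $8^{-m}$.

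If $\cF_\theta=y$, then $\varepsilon>0$ because $\cX$ is finite, and $8^{-m}>\exp(-2\varepsilon^2m^2)$ for large $m$. The displayed definition of $\varepsilon$ in~\cite{cotta} uses the majority of $m$ votes in place of one vote. That quantity tends to $1/2$, so the bound fails under that reading too. \qed

\subsection{Proof of Corollary~\ref{cor:inv}}\label{app:inv}

If the law is invariant, then $h(g\cdot x)=\E\sgn(\ip{g\cdot\rv a,g\cdot x}-\rv b)=h(x)$. For existence, take the RLC of Theorem~\ref{thm:main}, with mean vote $h$ and bias $\varepsilon$, and draw $\rv g$ independently from the Haar probability measure of $G$. The pair $(\rv g\cdot\rv a,\rv b)$ has an invariant law, and its mean vote $\bar h$ satisfies
\[
y(x)\bar h(x)=\E\big[y(\rv g^{-1}\cdot x)\,h(\rv g^{-1}\cdot x)\big]\geq2\varepsilon .
\]
To realize it as an RLC, use the source $(\rv u,\rv g\cdot\rv a,\rv b)$ and project onto the last $d+1$ coordinates. A projection is a ReLU network, since $t=\rho(t)-\rho(-t)$. \qed

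\section{RLCs with a chosen source}\label{app:variants}

In this appendix the source may depend on the task, as the statement in~\cite{cotta} permits. We first treat other activations and the stricter way of counting.

\begin{proposition}[Other activations]\label{prop:act}
Let $\cX$ be compact. Let $N$ be a zero-error network~\eqref{eq:net} whose activation $\sigma$ is either $\sgn$ or any nonzero continuous function. For a suitable absolutely continuous source, the guarantees of Theorem~\ref{thm:main} on $\varepsilon$, $\cF_\theta$ and $\rv y^{(m)}_\theta$ hold for a ReLU generator with $p^\dagger+O(1)$ parameters. Including fixed wiring, it has at most $p^\dagger+O(d)$ nonzero weights and biases.
\end{proposition}

\begin{proof}
Write the constant term as a unit with $w_0=0$, and rescale so that all $|o_j|\leq1$. On a bounded interval containing all its arguments, $\sigma$ is a uniform limit of finite staircases $\sum_kc_k\sgn(t-\tau_k)$; a step to the left of the interval supplies the constant. Since $\min_\cX|N|>0$, replacing $\sigma$ by a close enough staircase gives a function $\tilde N$ with $\min_\cX y\tilde N>0$.

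Let $C:=\sum_k|c_k|$. Independently draw $\rv k$ with probabilities $|c_k|/C$, $\rv j$ uniformly from $\{0,\dots,M\}$, and $\rv z$ uniformly from $[-1,1]$. The source is $(e_{\rv j},\sgn c_{\rv k},\tau_{\rv k},\rv z)$, where $e_j$ is the $j$th standard basis vector. Since $\E\sgn(o_j-\rv z)=o_j$, the coefficients
\[
\sgn(c_{\rv k})\,\sgn(o_{\rv j}-\rv z)\,\rv v,
\qquad \rv v:=(w_{\rv j},\,b_{\rv j}+\tau_{\rv k}),
\]
have mean vote $\tilde N(x)/(C(M+1))$.

It remains to compute them. The vector $(\rv v,o_{\rv j}-\rv z)$ is linear in the source and uses each parameter of $N$ once as a weight. Its entries are bounded in absolute value by some $B$, so each passes through one ReLU after a shift by $B$. An entry $v$ is multiplied by a sign $\xi$ through $\xi v=|v+B\xi|-B$. Finally, replace $\sgn(t)$ at $t=o_{\rv j}-\rv z$ by $\rho(Kt+1)-\rho(Kt-1)-1$. This alters the output with probability at most $1/K$, and so the mean vote by at most $2/K$, which is harmless for large $K$. These operations add $O(d)$ nonzero weights and biases, and only $O(1)$ parameters.
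\end{proof}

We next remove compactness. The tool is the stability of the Cauchy law, familiar from $\ell_1$ sketching~\cite{indyk}. Gaussian weights play a similar role for balls in~\cite{cfnn}.

\begin{proposition}[Unbounded data]\label{prop:unbounded}
Let $y=\sgn s$ on a nonempty set $\cX\subseteq\R^d$, with $s\colon\R^d\to\R$ continuous. Some RLC with an absolutely continuous source has $\cF_\theta=y$ on $\cX$ and satisfies the sample bound of Theorem~\ref{thm:main}. Its generator is a coordinate projection and has no free parameters.
\end{proposition}

Here the source carries all the information about the task, and $\varepsilon$ may be zero.

\begin{proof}
Given affine functions $\ell_1,\dots,\ell_k$, consider the random affine function $\rv t+\sum_i\rv c_i\ell_i$, where $\rv t$ is standard exponential, the $\rv c_i$ are standard Cauchy, and all are independent. At $x$, the sum $\sum_i\rv c_i\ell_i(x)$ has the law of $A\rv c$, with $A=\sum_i|\ell_i(x)|$ and $\rv c$ standard Cauchy. By symmetry of $\rv c$, the mean vote is $P(\rv t>A|\rv c|)=\E e^{-A|\rv c|}$.

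Let $Q$ be the open cube with center $z$ and half-side $r$. For each coordinate $i$ toss an independent fair sign. On $+1$ put $2(x_i-z_i)$ in the list of affine functions. On $-1$ put in both $x_i-z_i+r$ and $x_i-z_i-r$, whose absolute values sum to $2\max\{|x_i-z_i|,r\}$. Multiply the resulting random affine function by the product of the $d$ signs. Its mean vote is
\[
2^{-d}\,\E\prod_{i=1}^d\Big(e^{-2|\rv c|\,|x_i-z_i|}-e^{-2|\rv c|\max\{|x_i-z_i|,\,r\}}\Big),
\]
which is positive on $Q$ and zero elsewhere.

Write the open set $\{s\neq0\}$ as a union of open cubes $Q_1,Q_2,\dots$; on each, $s$ has constant sign. With probability $2^{-j}$ use the random affine function for $Q_j$, multiplied by that sign. Then $\sgn h=\sgn s$ on all of $\R^d$. Take as the source these coefficients together with an independent uniform coordinate. The sample bound is Step~3 of Appendix~\ref{app:main}.
\end{proof}

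\end{document}
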